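# MINIMAX REGRET OF GAUSSIAN PROCESS BANDITS WITH NOISY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian process bandits on $[0,1]^d$, with $d$ fixed, in which each query returns the value and the gradient of the reward, both with independent Gaussian noise of fixed variance. The reward lies in a ball of the reproducing kernel Hilbert space of the squared exponential (SE) kernel or of a Matérn kernel with smoothness $\nu>1$. We determine the minimax expected simple regret up to constants. For the SE kernel it is of order $T^{-1/2}$ when $d=1$, $\sqrt{\ln\ln T/T}$ when $d=2$, and $\sqrt{(\ln T/\ln\ln T)^{d-2}/T}$ when $d\ge3$. For Matérn kernels the three rates are $T^{-1/2}$, $\sqrt{\ln T/T}$ and $T^{-\nu/(2\nu+d-2)}$. Gradients therefore remove two dimensions, and the plane is critical. Cumulative regret follows a different law. For the SE kernel, the value-only lower bound $\Omega(\sqrt{T(\ln T/\ln\ln T)^d})$ still holds. For Matérn kernels we find the minimax rate up to logarithmic factors, and its exponent is $\max\{\frac{\nu+d-2}{2\nu+d-2},\frac12+\frac{d}{4(\nu+d+2)}\}$.

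## 1 Introduction

In the frequentist Gaussian process (GP) bandit problem, a learner uses noisy queries to maximize an unknown function of bounded norm in a reproducing kernel Hilbert space (RKHS). The known lower bounds explain the difficulty in one way: the RKHS ball contains a peak of width $1/N$, and the learner must search $N^d$ cells to find it. For Matérn kernels this picture is due to Scarlett et al. (2017). For the SE kernel on the hypercube, Anonymous (2026) used prolate spheroidal wave functions to construct peaks with $N\asymp\ln T/\ln\ln T$.

Those peaks have fixed bandwidth, yet their slope exceeds their height by a factor of order $N$. A learner that can measure slopes should find them much sooner. Noisy gradients are often available, for example from differentiable simulators or adjoint solvers, and practical Bayesian optimization methods use them (Wu et al., 2017). Under a GP prior, Shekhar & Javidi (2021) showed that they can reduce cumulative regret to polylogarithmic order. This raises a basic question: how much of the worst-case cost of global optimization remains when gradients are observed?

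We answer it for both standard kernel families. The answer depends on the performance measure, because there are two separate sources of difficulty. One is finding a hidden peak, where gradients save two dimensions. The other is comparing peaks separated by valleys, where gradients help only if the learner pays to enter the valleys.

**Table 1:** Minimax expected regret on $[0,1]^d$ with fixed problem parameters. Here $L_T=\ln T/\ln\ln T$, $\nu>1$, and $\beta=\max\{\frac{\nu+d-2}{2\nu+d-2},\frac12+\frac{d}{4(\nu+d+2)}\}$. A tilde hides powers of $\ln T$. Each $\Omega$ entry is within a factor $\sqrt{\ln T}$ of a known upper bound.

| | Values only (prior work) | Values and gradients (this work) |
|---|---|---|
| SE, simple, $d=1$ | $\Omega(\sqrt{L_T/T})$ | $\Theta(T^{-1/2})$ |
| SE, simple, $d=2$ | $\Omega(\sqrt{L_T^2/T})$ | $\Theta(\sqrt{\ln\ln T/T})$ |
| SE, simple, $d\ge3$ | $\Omega(\sqrt{L_T^d/T})$ | $\Theta(\sqrt{L_T^{d-2}/T})$ |
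| SE, cumulative | $\Omega(\sqrt{TL_T^d})$ | $\Omega(\sqrt{TL_T^d})$ |
| Matérn, simple, $d=1$ | $\widetilde\Theta(T^{-\nu/(2\nu+1)})$ | $\Theta(T^{-1/2})$ |
| Matérn, simple, $d=2$ | $\widetilde\Theta(T^{-\nu/(2\nu+2)})$ | $\Theta(\sqrt{\ln T/T})$ |
| Matérn, simple, $d\ge3$ | $\widetilde\Theta(T^{-\nu/(2\nu+d)})$ | $\Theta(T^{-\nu/(2\nu+d-2)})$ |
| Matérn, cumulative | $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$ | $\widetilde\Theta(T^{\beta})$ |

**Contributions**

- **Simple Regret up to Constants:** For the SE kernel and Matérn kernels with $\nu>1$, we give matching bounds in every fixed dimension. The upper bound uses a new adaptive refinement algorithm that loses no logarithmic factor, even when $d=2$.
- **A Cumulative Lower Bound That Gradients Do Not Break:** The SE lower bound of Anonymous (2026) holds even if the gradient noise has standard deviation $T^{-\eta}$, for any $\eta<1/4$. It fails for $\eta>1/4$.
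- **The Cumulative Exponent for Matérn Kernels:** For $\nu>1$, gradients give a polynomial improvement, which we determine up to logarithmic factors. The upper bound integrates gradients along short curves on which the reward is nearly optimal.

## 2 Related Works

**Gaussian Process Bandits.** With values only, Scarlett et al. (2017) proved lower bounds for both kernel families, and experimental design attains the Matérn bounds up to logarithms (Camilleri et al., 2021). Iwazaki (2026) sharpened the SE lower bound on the sphere, and Anonymous (2026) did so on the hypercube. Ma & Scarlett (2026) obtain the hypercube bound from a general inequality involving the information gain $\gamma_T$. They also give an $O(\sqrt{T\gamma_T})$ upper bound for the SE kernel, where $\gamma_T\asymp L_T^d\ln T$ (Janz et al., 2026). These lower bounds do not cover gradient observations.

**Derivative Observations.** The closest work is Shekhar & Javidi (2021). Their guarantee concerns typical draws from a prior, and our lower bounds show that it has no worst-case counterpart. Kirschner et al. (2020) treat kernelized gradient feedback as linear partial monitoring and give upper bounds through the information gain. We know of no earlier matching minimax bounds for this model. In regression, Hall & Yatchew (2007) showed that derivative data can lower the effective dimension. The link between measured differences and electrical resistance, with a logarithm in the plane, is familiar from network estimation (Barooah & Hespanha, 2007).

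**Borrowed Techniques.** Median elimination (Even-Dar et al., 2006) removes union bounds by concentrating samples on promising arms. Our refinement algorithm shares this aim, and its analysis uses a dyadic stopping-time argument of Calderón–Zygmund type (Stein, 1970). Our cumulative algorithm combines regret-weighted design (Wagenmaker et al., 2021), barycentric spanners (Awerbuch & Kleinberg, 2008), and the use of semialgebraic geometry to study smooth functions (Yomdin & Comte, 2004).

## 3 Problem Formulation and Existing Lower Bound Machinery

### 3.1 Basic Problem Setup

Let $\mathcal X=[0,1]^d$. The kernel is either the SE kernel $\exp(-\|x-x'\|^2/\theta)$ or a Matérn kernel with smoothness $\nu>1$. In the Matérn case we write $s=\nu+d/2$. Let $\mathcal H$ be the RKHS on $\mathcal X$, and let $\mathcal F=\{f:\|f\|_{\mathcal H}\le B\}$.

In round $t$, a possibly randomized learner chooses $x_t\in\mathcal X$ from the past observations and receives
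$$y_t=f(x_t)+\mathcal N(0,\sigma^2),\qquad g_t=\nabla f(x_t)+\mathcal N(0,\tau^2I_d).$$
All noise terms are independent. After round $T$ it recommends a point $\hat x_T$. The simple and cumulative regrets are
$$r_T=\max f-f(\hat x_T),\qquad R_T=\sum_{t\le T}\big(\max f-f(x_t)\big).$$
We write $r_T^*$ and $R_T^*$ for the infimum over learners of $\sup_{f\in\mathcal F}\mathbb E r_T$ and $\sup_{f\in\mathcal F}\mathbb ER_T$. Recommending a uniformly random query shows that
$$R_T^*\ge T\,r_T^*.\tag{1}$$

Unless stated otherwise, $d$, the kernel and $B,\sigma,\tau>0$ are fixed and known, and $T$ is known and sufficiently large. Constants $c,C$ may depend on the fixed parameters and may change between lines. We write $\asymp$ for equality up to such constants.

### 3.2 Change of Measure Framework

Let $\mathbb P_f$ be the law of the history and the recommendation under $f$. The chain rule for KL divergence, followed by the Pinsker and Jensen inequalities, gives the following standard bound.

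**Lemma 3.1 (Change of Measure).** *Fix a learner and a function $f_0$, and let $f$ be drawn from a distribution $\mu$. Put*
$$I(x)=\mathbb E_{f\sim\mu}\left[\frac{(f-f_0)(x)^2}{\sigma^2}+\frac{\|\nabla(f-f_0)(x)\|^2}{\tau^2}\right].$$
*Then $\mathbb E_{f\sim\mu}\mathrm{TV}(\mathbb P_{f_0},\mathbb P_f)\le\frac12\big(\sum_{t\le T}\mathbb E_{f_0}I(x_t)\big)^{1/2}$.*

## 4 Main Results: Minimax Rates with Gradient Feedback

For $N\ge1$, define
$$G_d(N)=\sum_{k\in\mathbb Z^d,\ 0<\|k\|_\infty\le N}\frac1{\|k\|^2}\ \asymp\ \begin{cases}1,&d=1,\\ \ln(2N),&d=2,\\ N^{d-2},&d\ge3.\end{cases}$$
This quantity replaces the cell count $N^d$ of the value-only theory.

**Theorem 4.1 (Simple Regret).** *Let $N_T=\ln T/\ln\ln T$ for the SE kernel, and $N_T=T^{1/(2\nu+d-2)}$ for a Matérn kernel with $\nu>1$. For every fixed $d\ge1$,*
$$r_T^*\asymp\sqrt{G_d(N_T)/T}.$$
*The upper bound is attained without using the value observations.*

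**Theorem 4.2 (Cumulative Regret, SE Kernel).** *Consider the SE kernel, fix $\eta>0$, and allow $\tau$ to depend on $T$.*

1. *If $\eta<1/4$ and $\tau\ge T^{-\eta}$, then $R_T^*\ge c\sqrt{T(\ln T/\ln\ln T)^d}$, where $c>0$ may depend on $\eta$ but not on $\tau$. In particular, this holds for every fixed $\tau>0$.*
2. *If $\eta>1/4$ and $\tau\le T^{-\eta}$, then $R_T^*=o(\sqrt T)$.*

**Theorem 4.3 (Cumulative Regret, Matérn Kernels).** *For a Matérn kernel with $\nu>1$ and every fixed $d\ge1$,*
$$cT^\beta\le R_T^*\le CT^\beta(\ln T)^3,\qquad \beta=\max\left\{\frac{\nu+d-2}{2\nu+d-2},\ \frac12+\frac d{4(\nu+d+2)}\right\}.$$

The three theorems are proved in Appendices A, B and C.

## 5 Proof Overview: Peaks, Valleys and Networks

### 5.1 Hidden Peaks and Adaptive Refinement

A randomly placed peak is hard to detect from gradients when its Dirichlet energy is small. Among mean-zero trigonometric polynomials of degree $N$ and height one, a truncated Green's function has the least energy, which is of order $1/G_d(N)$. This gives the lower bound in Theorem 4.1.

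Conversely, integrating gradient samples against the gradient of the Green's function estimates the reward at a point, up to a common additive constant, with variance $O(G_d(N)/T)$. Maximizing this estimate would cost a union bound. Repeatedly halving the candidate set is no remedy in the plane, since it lowers $\ln N$ only by an additive constant.

Our algorithm repeatedly records the maximizer of its current estimate. Whenever a dyadic cube of any size has been recorded too often for its volume, the algorithm resamples the surroundings of that cube at a higher density. It returns a random recorded point. The resulting guarantee does not involve a kernel. Let $E_N(f)$ be the best uniform error on $\mathcal X$ in approximating $f$ by polynomials of degree at most $N$ in each variable.

**Proposition 5.1 (Adaptive Refinement).** *Let $N=2^n\ge2$ and $T\ge3\cdot6^dN^d$. There is an algorithm using at most $T$ gradient observations such that, for every $f\in C^1(\mathcal X)$ with $\sup\|\nabla f\|\le L$,*
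$$\mathbb Er_T\le C_d\left(E_N(f)+(L+\tau)\sqrt{G_d(N)/T}\right).$$

### 5.2 Peaks Separated by Valleys

For cumulative regret, we start from a function with many peaks of equal height. We raise one peak by a perturbation that is flat on top. Gradients then reveal the perturbation only at points of large regret.

**Lemma 5.2 (Valley Lower Bound).** *Partition $\mathcal X$ into $K\ge4$ measurable cells $\mathcal R_i$. Suppose $f_0\in\mathcal F$ has a global maximizer $z_i$ in each cell, and put $\Delta_0=\max f_0-f_0$. Suppose that $\epsilon,H>0$ and functions $h_i$ satisfy:*

1. *$f_0+\epsilon h_i\in\mathcal F$, $h_i(z_i)=1$, and $\epsilon h_i\le\Delta_0$ outside $\mathcal R_i$;*
2. *$\sum_i\big(h_i^2/\sigma^2+\|\nabla h_i\|^2/\tau^2\big)\le H(1+\Delta_0/\epsilon)$ on $\mathcal X$;*
3. *$8HT\epsilon^2\le K$.*

*Then $R_T^*\ge T\epsilon/2$.*

### 5.3 Networks of Nearly Optimal Curves

For the Matérn upper bound we must show that no landscape is much worse than these two examples. The nearly optimal set may be thin and curved, so we measure along curves.

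A *probe* $e$ is one of the following:

- a point $p\in\mathcal X$, with functional $e(f)=f(p)$ and size $\ell_e=1$;
- a rectifiable curve in $\mathcal X$ from $p$ to $p'$, with functional $e(f)=f(p')-f(p)$ and size $\ell_e$ equal to its length.

Fix a sufficiently large constant $C_1$. A finite family of probes is an *$\epsilon$-network* for a finite set $A\subset\mathcal X$ if every $x\in A$ has coefficients $c_e(x)$ with
$$\sum_ec_e(x)^2\le C_1\ln T,\qquad \sup_{g\in\mathcal F}\Big|g(x)-\sum_ec_e(x)\,e(g)\Big|\le\epsilon/2.\tag{2}$$
Its *cost* under a price function $\pi:\mathcal X\to(0,\infty)$ is $\sum_e(1+\ell_e^2/\epsilon^2)\sup_{x\in e}\pi(x)$.

**Lemma 5.3 (Cheap Networks Exist).** *Consider a Matérn kernel with $\nu>1$, fix $C_0$, and put $\kappa=\max\{(d-2)/\nu,\ d/(s+2)\}$. Let $f\in\mathcal F$, $\Delta=\max f-f$ and $1/T\le\epsilon\le1$. Every finite set on which $\Delta\le C_0\epsilon$ has an $\epsilon$-network whose cost under the price $\Delta+\epsilon$ is at most $C\epsilon^{-1-\kappa}\ln T$.*

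The learner does not know $\Delta$. Phased elimination, however, determines $\Delta+\epsilon$ up to a constant factor, which is enough to choose a nearly cheapest network.

## 6 Discussion: Comparison and Impact on Minimax Rates

**Simple and Cumulative Regret Separate.** With values only, inequality (1) is tight up to logarithms for Matérn kernels. With gradients, it is loose by a power of $T$ exactly when $\nu>(d-2)(d+4)/4$. For example, take $\nu=5/2$ and $d=2$. Gradients improve simple regret from $\widetilde\Theta(T^{-5/14})$ to $\Theta(\sqrt{\ln T/T})$. They improve the cumulative exponent only from $9/14$ to $15/26$.

**Why the SE Kernel Differs.** Deepening the valleys by a factor $T^c$, for small $c$, reduces the available SE resolution $N$ only by a constant factor. The number of peaks therefore keeps its order. In a Matérn ball, deeper valleys reduce that number polynomially.

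**Limitations.** The cumulative bounds leave a factor $\sqrt{\ln T}$ for the SE kernel, against the upper bound of Ma & Scarlett (2026), and a factor $(\ln T)^3$ for Matérn kernels. We treat only the hypercube and do not track the dependence of constants on $d$. We make no claim of computational efficiency.

## 7 Conclusion

On the hypercube, for SE kernels and Matérn kernels with $\nu>1$, noisy gradients replace the cell count $N^d$ in the minimax simple regret by the Green's function value $G_d(N)$. Cumulative regret has a second obstruction, the cost of comparing separated peaks. It preserves the value-only SE lower bound. For Matérn kernels, the two obstructions together determine the minimax exponent.

## AI Use Statement

An AI system developed the results and proofs and wrote this paper. The proofs have not been independently verified.

## A Proofs for Simple Regret

### A.1 Proof of Proposition 5.1

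In this subsection constants depend only on $d$. We write $G=G_d(N)$ and $\lambda=L+\tau$.

**Reduction to the Torus.** Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and let $|u|$ denote the distance from $u$ to $0$. Define $\Phi(u)_i=(1-\cos2\pi u_i)/2$ and $F=f\circ\Phi$. The map $\Phi$ is onto $\mathcal X$, so it suffices to maximize $F$. By the chain rule, a query at $\Phi(u)$ yields a vector $Y$ with
$$\mathbb EY=\nabla F(u),\qquad\mathbb E\|Y\|^4\le C\lambda^4.$$
Moreover, $F$ is within $E_N(f)$ of a trigonometric polynomial with frequencies $\|k\|_\infty\le N$.

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and is supported in $[-2,2]^d$. Define the real vector field $V$ and the function $\bar F$ by
$$V(u)=\sum_{k\ne0}\chi(k/N)\frac{k}{2\pi i\|k\|^2}e^{2\pi ik\cdot u},\qquad \bar F(u)=\int_{\mathbb T^d}\langle V(u-y),\nabla F(y)\rangle\,dy.$$
Then $\bar F+\int F$ is the convolution of $F$ with $\sum_k\chi(k/N)e^{2\pi ik\cdot u}$. This kernel reproduces the frequencies $\|k\|_\infty\le N$, and it has bounded $L^1$ norm by Poisson summation. Hence
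$$\Big\|\bar F+\int F-F\Big\|_\infty\le CE_N(f).\tag{3}$$

We need three bounds on $V$:
$$\|V\|_2^2\le CG,\qquad\|V\|_\infty^2\le CN^dG,\qquad\|\partial^\alpha V(u)\|\le C(|u|+1/N)^{1-d-|\alpha|}\quad(1\le|\alpha|\le d+1).\tag{4}$$
The first is Parseval's identity. The second is Cauchy–Schwarz over $O(N^d)$ frequencies. For the third, write
$$\chi(k/N)=\sum_{l=0}^n\big[\chi(k/2^l)-\chi(2k/2^l)\big]\qquad(k\ne0).$$
The $l$-th piece of $V$ has Fourier coefficients $2^{-l}\omega(k/2^l)$ for one fixed smooth compactly supported field $\omega$. By Poisson summation, its $\alpha$-th derivative is at most $C2^{l(d-1+|\alpha|)}(1+2^l|u|)^{-2d-1}$. Since $0<d-1+|\alpha|<2d+1$, summing over $l$ gives the claim.

**Layers of Samples.** Partition the torus into half-open dyadic cubes of levels $j=0,\dots,n$, with side $2^{-j}$. Call the cubes of level $n$ *leaves*. Let $Q_j(u)$ be the cube of level $j$ containing $u$. Let $Q^+$ be the union of $Q$ and the cubes of the same level that touch it. For a cube $Q$ of level at least one, put $Q^\sharp=(\text{parent of }Q)^+$. Its volume satisfies $|Q^\sharp|\le6^d|Q|$.

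Set
$$M=N^d,\qquad m=\lfloor T/(3\cdot6^dM)\rfloor\ge1,\qquad T_a=2^amM\asymp2^aT.$$
For each integer $a\ge0$, *layer $a$* consists of $2^am$ independent uniform points $U$ in every leaf, each with its own response $Y$. For the analysis, all these pairs are generated independently in advance. The algorithm queries only some of them.

Define the increasing sets
$$O_j(u)=\mathbb T^d\setminus Q_j(u)^+\quad(0\le j<n),\qquad O_n(u)=\mathbb T^d.$$
Each is a union of leaves and depends only on $Q_j(u)$. Also $O_0(u)=\emptyset$.

**The Algorithm.** Query all of layer $0$. Then repeat the following for $t=1,\dots,M$.

1. Give each cube $Q$ of level at least one a *rank*. This is the largest $a\ge1$ such that at least $3^aM|Q|$ terms of the sequence $u_1,\dots,u_{t-1}$ lie in $Q$, or zero if there is no such $a$.
2. For each cube $Q$, query all previously unqueried points in $Q^\sharp$ from the layers up to its rank.
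3. Let $a_j(u)$ be the largest rank among $Q_1(u),\dots,Q_j(u)$. Form the estimate
$$\hat F_t(u)=\sum_{j=1}^n\frac1{T_{a_j(u)}}\sum_{\substack{(U,Y)\text{ in layer }a_j(u)\\U\in O_j(u)\setminus O_{j-1}(u)}}\langle V(u-U),Y\rangle.$$
4. Let $u_t$ maximize $\hat F_t$ over a fixed finite $1/T$-net of the torus.

Finally, recommend $\Phi(u_t)$ for a uniformly random $t\in\{1,\dots,M\}$.

Step 3 uses only queried points, because $O_j(u)\setminus O_{j-1}(u)\subseteq Q_{j-1}(u)^+\subseteq Q_i(u)^\sharp$ for all $1\le i\le j$.

**Query Budget.** Fix $a\ge1$. The maximal cubes that ever reach rank $a$ or more are disjoint, and each contains at least $3^aM|Q|$ of the $M$ recorded points. Their total volume is therefore at most $3^{-a}$. So layer $a$ is queried on a union of leaves of volume at most $6^d3^{-a}$. The total number of queries is at most
$$\sum_{a\ge0}6^d3^{-a}T_a=3\cdot6^dmM\le T.$$

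**A Maximal Inequality for One Layer.** For a deterministic vector field $w$, define
$$\xi^a(w)=\frac1{T_a}\sum_{(U,Y)\text{ in layer }a}\langle w(U),Y\rangle-\int\langle w,\nabla F\rangle.$$
This is a sum of independent centered terms. Expanding its fourth moment gives
$$\mathbb E\,\xi^a(w)^4\le C\lambda^4\big(\|w\|_2^4/T_a^2+\|w\|_4^4/T_a^3\big).$$
Write $\|Z\|_{(4)}=(\mathbb EZ^4)^{1/4}$ for a random variable $Z$. Since $T_a\ge N^d$, for every $\Gamma>0$,
$$\|w\|_2^2\le\Gamma\ \text{ and }\ \|w\|_\infty^2\le N^d\Gamma\quad\Longrightarrow\quad\|\xi^a(w)\|_{(4)}\le C\lambda\sqrt{\Gamma/T_a}.\tag{5}$$

Put $S_j^a(u)=\xi^a\big(V(u-\cdot)\mathbf 1_{O_j(u)}\big)$. This is a smooth function of $u$ on each cube of level $j$. For such a cube $Q$, define
$$W^a(Q)=\sup_{v\in Q}|S_j^a(v)|,\qquad W_*^a(u)=\max_{1\le j\le n}W^a(Q_j(u)).$$
We claim that for each fixed $u$,
$$\|W_*^a(u)\|_{(4)}\le C\lambda\sqrt{G/T_a}.\tag{6}$$

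The sequence $(S_j^a(u))_j$ has independent centered increments, because different increments use disjoint leaves. Doob's inequality, together with (4) and (5), bounds $\|\max_j|S_j^a(u)|\|_{(4)}$ by the right side of (6).

It remains to bound the oscillation $D_j$ of $S_j^a$ over $Q=Q_j(u)$. Let $r=2^{-j}$. The embedding $W^{d,1}\subset L^\infty$ on a cube, applied to the gradient and rescaled, gives
$$D_j\le C\sum_{1\le|\alpha|\le d+1}\frac1{|Q|}\int_Q r^{|\alpha|}|\partial^\alpha S_j^a(v)|\,dv.$$
The integrand is $|\xi^a(w)|$ for $w=r^{|\alpha|}\partial^\alpha V(v-\cdot)\mathbf 1_{O_j(u)}$. If $j<n$, every point of $O_j(u)$ is at distance at least $r$ from $v$. If $j=n$, then $r=1/N$. In both cases (4) gives
$$\|w(y)\|\le Cr(|v-y|+r)^{-d}.$$
So (5) applies with $\Gamma=Cr^{2-d}$. Minkowski's inequality now yields
$$\big\|\max_jD_j\big\|_{(4)}^2\le\sum_j\|D_j\|_{(4)}^2\le\frac{C\lambda^2}{T_a}\sum_{j=1}^n2^{j(d-2)}\le\frac{C\lambda^2G}{T_a}.$$
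This proves (6).

**The Error at the Selected Points.** At every step and for every $u$,
$$\hat F_t(u)-\bar F(u)=\sum_{j=1}^n\big(S_j^{a_j(u)}(u)-S_{j-1}^{a_j(u)}(u)\big).$$
The index $a_j(u)$ is nondecreasing in $j$, so the terms that use one layer telescope. With the ranks of step $t$, define
$$Z_a(t)=\max\{W^a(Q_j(u_t)):1\le j\le n,\ a_j(u_t)\le a\},$$
where an empty maximum is zero. Since $S_0^a=0$, telescoping gives
$$|\hat F_t(u)-\bar F(u)|\le2\sum_aW_*^a(u)\ \text{ for all }u,\qquad|\hat F_t(u_t)-\bar F(u_t)|\le2\sum_aZ_a(t).\tag{7}$$

Fix $a$ and a threshold $z>0$. Among cubes of level at least one, take the maximal ones with $W^a(Q)>z$. They are disjoint, and their union is $\{W_*^a>z\}$.

If $Z_a(t)>z$, then $u_t$ lies in one of these cubes, and that cube has rank at most $a$ at step $t$. By the definition of rank, this can happen at most $3^{a+1}M|Q|$ times for a given $Q$. Therefore, for every realization of the samples,
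$$\frac1M\#\{t:Z_a(t)>z\}\le3^{a+1}\big|\{W_*^a>z\}\big|.$$
Multiply by $4z^3$, integrate over $z$, and take expectations. Jensen's inequality and (6) give
$$\mathbb E\,\frac1M\sum_tZ_a(t)\le\Big(3^{a+1}\int\mathbb E\,W_*^a(u)^4\,du\Big)^{1/4}\le C(3/4)^{a/4}\lambda\sqrt{G/T}.\tag{8}$$

**Completing the Proof.** Let $u^*$ maximize $\bar F$ over the net. It is deterministic, and $\hat F_t(u_t)\ge\hat F_t(u^*)$. By (7),
$$\bar F(u^*)-\bar F(u_t)\le2\sum_a\big(W_*^a(u^*)+Z_a(t)\big).$$
Average over $t$ and use (6) and (8). Both series in $a$ are geometric, so the expected gap is at most $C\lambda\sqrt{G/T}$. Passing from $\bar F$ to $F$ adds $CE_N(f)$ by (3), and the net adds $CL/T$. ∎

### A.2 Proof of Theorem 4.1

**Upper Bound.** Apply Proposition 5.1 with a power of two $N\in[2N_T,4N_T]$. Gradients are bounded uniformly over $\mathcal F$ by Lemmas D.1 and D.2. We have $N^d=o(T)$, which in the Matérn case follows from $\nu>1$.

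For the SE kernel, Lemma D.1 gives $E_N(f)\le N^{-N/3}\le T^{-2/3+o(1)}$. For a Matérn kernel, Lemma D.2 gives
$$E_N(f)\le CN^{-\nu}\asymp\sqrt{N^{d-2}/T}\le C\sqrt{G_d(N)/T}.$$
Both bounds are at most of the required order.

**Lower Bound.** For an integer $N\ge2$, write $G=G_d(N)\ge2$ and define
$$\psi_z(x)=\frac1G\sum_{0<\|k\|_\infty\le N}\frac{e^{2\pi ik\cdot(x-z)}}{\|k\|^2},\qquad z\in\mathcal X.$$
This function is real, and $\psi_z(z)=1$. Let $z$ be uniform on $\mathcal X$. For each fixed $x$, Parseval's identity gives
$$\mathbb E_z\psi_z(x)=0,\qquad\mathbb E_z\psi_z(x)^2\le1/G\le1/2,\qquad\mathbb E_z\|\nabla\psi_z(x)\|^2=4\pi^2/G.\tag{9}$$
By Cantelli's inequality, $\mathbb P_z(\psi_z(x)\ge3/4)\le1/2$.

Put $\epsilon=c_0\sqrt{G/T}$ for a small constant $c_0$. We next find $N\asymp N_T$ and functions $\tilde\psi_z$, measurable in $z$, such that
$$\|\tilde\psi_z-\psi_z\|_{C^1(\mathcal X)}\le e^{-N}/16,\qquad\epsilon\tilde\psi_z\in\mathcal F.\tag{10}$$

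*Matérn kernel.* Take $N=\lfloor N_T\rfloor$ and $\tilde\psi_z=\psi_z$. Multiplying by a fixed smooth cutoff shows that the RKHS norm is at most a constant times the periodic Sobolev norm. Hence
$$\|\psi_z\|_{\mathcal H}^2\le CG^{-2}\sum_{0<\|k\|_\infty\le N}\|k\|^{2s-4}\le CN^{2s-2}/G\le CT/G.$$
This gives (10) for small $c_0$.

*SE kernel.* The entire function $\exp(\sum_ix_i^2/\theta)\psi_z(x)$ is bounded by $e^{CN}$ on the complex polydisc of radius $4$. Its Taylor coefficient of index $\alpha$ is therefore at most $e^{CN}4^{-|\alpha|}$ in absolute value. Truncate the series at total degree $KN$ and multiply by $e^{-\|x\|^2/\theta}$ to obtain $\tilde\psi_z$. For a large enough constant $K$, the first part of (10) holds. Lemma D.1 gives $\|\tilde\psi_z\|_{\mathcal H}\le N^{CN}$. For $N=\lfloor cN_T\rfloor$ with $c$ small, this is at most $T^{1/4}$, which gives the second part.

Apply Lemma 3.1 with $f_0=0$ and $f=\epsilon\tilde\psi_z$. By (9) and (10),
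$$T\sup_xI(x)\le CT\epsilon^2/G\le1/4$$
for small $c_0$. So the average total variation distance is at most $1/4$.

Under $f_0$ the recommendation is independent of $z$, so the event $\psi_z(\hat x_T)<3/4$ has probability at least $1/2$. Under $f=\epsilon\tilde\psi_z$ it therefore has average probability at least $1/4$. On this event (10) gives $r_T\ge\epsilon/8$. Thus $r_T^*\ge\epsilon/32$. ∎

## B Proofs for Cumulative Regret with the SE Kernel

### B.1 Proof of Lemma 5.2

Fix a learner. If $\mathbb E_{f_0}R_T>T\epsilon$, there is nothing to prove. Otherwise, let $f_i=f_0+\epsilon h_i$ with $i$ uniform. Conditions 2 and 3 give
$$\sum_t\mathbb E_{f_0}I(x_t)\le\frac{H\epsilon^2}K\Big(T+\frac{\mathbb E_{f_0}R_T}\epsilon\Big)\le\frac14.$$
By Lemma 3.1, the expected fraction of queries in $\mathcal R_i$ under $f_i$, averaged over $i$, is at most $1/K+1/4\le1/2$.

By condition 1, $f_i\le\max f_0$ outside $\mathcal R_i$, while $f_i(z_i)=\max f_0+\epsilon$. So every query outside $\mathcal R_i$ has regret at least $\epsilon$. The average expected regret is therefore at least $T\epsilon/2$. ∎

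### B.2 Proof of Theorem 4.2

Constants in this proof do not depend on $\tau$.

**Part 1.** Let $N\ge4$, $\mathcal Z=\{1/N,2/N,\dots,1\}^d$ and $K=N^d$. Let $(\mathcal R_z)_{z\in\mathcal Z}$ be the partition of $\mathcal X$ by nearest grid point, and put $\rho(x)=\operatorname{dist}(x,\mathcal Z)$.

*The valleys.* Define
$$w(y)=\prod_{j=1}^N(Ny-j),\qquad q(x)=e^{-\|x\|^2/\theta}\sum_{i=1}^dw(x_i)^2.$$
In $w(y)$, the factor from the second nearest node has absolute value at least $1/2$, and the factors from farther nodes have absolute value at least one. So $|w(y)|$ is at least the distance from $y$ to the nearest node. Thus $q$ vanishes on $\mathcal Z$, and $q\ge c\rho^2$ on $\mathcal X$.

*The flat perturbations.* For a one-dimensional node $v$, let $\ell_v$ be its Lagrange polynomial of degree $N-1$. Put
$$b_v(y)=\ell_v(y)^2e^{(v^2-y^2)/\theta},\qquad h_z(x)=\prod_{i=1}^db_{z_i}(x_i)\big(1-b_{z_i}'(z_i)(x_i-z_i)\big).$$
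Then $h_z(z')=\mathbf 1\{z=z'\}$ and $\nabla h_z(z')=0$ for all $z,z'\in\mathcal Z$.

Each of $q$ and $h_z$ is $e^{-\|x\|^2/\theta}$ times a polynomial of degree $O(N)$ with coefficients bounded by $N^{O(N)}$. By Lemma D.1, their RKHS norms are at most $\Lambda=N^{CN}$, and their second derivatives are at most $C\Lambda$. Taylor expansion at the nearest grid point gives
$$|h_z-\mathbf 1_{\mathcal R_z}|\le C\Lambda\rho^2,\qquad\|\nabla h_z\|\le C\Lambda\rho.$$

*Applying Lemma 5.2.* Take $f_0=-Bq/(2\Lambda)$, so that $\Delta_0\ge c\rho^2/\Lambda$. Take $H=2/\sigma^2$ and $\epsilon=\sqrt{K/(8HT)}$, so that condition 3 holds. Condition 1 holds whenever $\epsilon\Lambda^2$ is sufficiently small. The sum in condition 2 is at most
$$H+CK\Lambda^2(1+\tau^{-2})\rho^2\le H+CK\Lambda^3(1+\tau^{-2})\Delta_0.$$
So all three conditions hold for large $T$, provided that $\epsilon K\Lambda^3(1+\tau^{-2})\to0$.

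Choose $N=\lfloor c_1\ln T/\ln\ln T\rfloor$. Then this expression is at most $T^{-1/2+2\eta+Cc_1+o(1)}$. Since $\eta<1/4$, it tends to zero for small $c_1$. Lemma 5.2 gives $R_T^*\ge c\sqrt{TN^d}$.

**Part 2.** Take $N=\lceil\ln T\rceil$ and $m=\lceil T^{2(1-\eta)/3}\rceil$. Query each point of the tensor Chebyshev grid with $(N+1)^d$ points $m$ times, and interpolate each component of the averaged gradients.

The Lebesgue constant of this grid is $O((\ln N)^d)$. By Lemma D.1, each partial derivative of $f$ is within $1/T$ of a polynomial of degree at most $N$. So the expected uniform error of the gradient estimate is $\widetilde O(\tau/\sqrt m+1/T)$. Integrating along segments from the origin estimates $f-f(0)$ with an error of the same order.

Play a maximizer of that estimate in all remaining rounds. The expected regret is
$$\widetilde O(m+T\tau/\sqrt m)=\widetilde O(1+T^{2(1-\eta)/3}),$$
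which is $o(\sqrt T)$ for $\eta>1/4$. ∎

## C Proofs for Cumulative Regret with Matérn Kernels

### C.1 Proof of the Lower Bound in Theorem 4.3

Inequality (1) and Theorem 4.1 give $R_T^*\ge cT^{(\nu+d-2)/(2\nu+d-2)}$. It remains to obtain the second exponent.

Partition $\mathcal X$ into $K=N^d$ equal cubes with centers $z_i$. Fix smooth functions $\phi_0,\phi:\mathbb R^d\to[0,1]$ such that:

- $\phi_0(0)=1$, and $\phi_0$ is supported in $\{\|x\|_\infty\le1/8\}$;
- $\phi=1$ on $\{\|x\|_\infty\le1/4\}$, and $\phi$ is supported in $\{\|x\|_\infty\le1/3\}$.

Set
$$f_0(x)=c_1N^{-s}\sum_i\phi_0(N(x-z_i)),\qquad h_i(x)=\phi(N(x-z_i)),\qquad\epsilon=c_1N^{-s-2}.$$
The sum of bumps and each $h_i$ have $H^l(\mathbb R^d)$ norm at most $C_lN^l$ for every integer $l\ge0$. By interpolation, their $H^s$ norms are at most $CN^s$. So condition 1 of Lemma 5.2 holds for small $c_1$.

The functions $h_i$ have disjoint supports, and $\|\nabla h_i\|\le CN$. Wherever $\nabla h_i\ne0$ we have $f_0=0$, and hence $\Delta_0/\epsilon=N^2$. So condition 2 holds with a constant $H$.

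Condition 3 holds for $N=\lceil CT^{1/(2s+4+d)}\rceil$. Therefore
$$R_T^*\ge cT^{1-\frac{s+2}{2s+4+d}}=cT^{\frac12+\frac d{4(\nu+d+2)}}.\qquad∎$$

### C.2 Proof of Lemma 5.3

Let $A$ be the finite set. Use nested dyadic partitions of $\mathcal X$, with side lengths ranging from $r_0\asymp\epsilon^{1/(s+2)}$ down to $r_1\asymp\epsilon^{1/\nu}$. We take $r_1\le r_0$, with a sufficiently small implied constant in $r_1$. There are $O(\ln T)$ levels.

**Anchors and Curves.** For each cube $Q$, let $P_Q$ be a best polynomial approximation to $f$ as in Lemma D.2, with error $E_Q=E_Q(f)$. Define
$$S_Q=\{x\in\bar Q:P_Q(x)\ge\max f-C_0\epsilon-E_Q\}.$$
This set contains $A\cap Q$, and $\Delta\le C_0\epsilon+2E_Q$ on it. By Lemma D.3 it has $O(1)$ connected components.

In each component that meets $A\cap Q$, choose one point of $A\cap Q$ as an *anchor* of $Q$. For $x\in A\cap Q$, let $\gamma_Q(x)$ be a curve in $S_Q$ from the anchor of its component to $x$. By Lemma D.3 we may take its length to be at most $Cr$, where $r$ is the side of $Q$.

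**The Network.** Include three kinds of probes.

1. For each cube of side $r_0$, include its anchors as point probes.
2. For each cube $Q$ of side greater than $r_1$, include $\gamma_Q(x)$ for every anchor $x$ of a child of $Q$.
3. For each cube $Q$ of side $r_1$, view the curves $\gamma_Q(x)$, $x\in A\cap Q$, as functionals on polynomials of degree less than $s$. Their span has bounded dimension. Include a subfamily that is a basis of this span with maximal absolute determinant.

Each cube contributes $O(1)$ probes.

We verify (2). Let $x\in A$ lie in the finest cube $Q$. By Cramer's rule, the functional $\gamma_Q(x)$ agrees on polynomials of degree less than $s$ with a combination of the probes in item 3, with coefficients in $[-1,1]$. For any $g\in\mathcal F$, the two therefore differ by at most
$$CE_Q(g)\le Cr_1^\nu\le\epsilon/2.$$
The value of $g$ at the anchor of $x$ is exactly a sum of one point probe and one curve probe from each coarser level. Altogether we use $O(\ln T)$ probes with coefficients in $[-1,1]$, which proves (2).

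**The Cost.** The point probes cost at most $Cr_0^{-d}/\epsilon\le C\epsilon^{-1-\kappa}$.

Consider the level with side $r$. Since $\nu>1$, we have $r\ge c\epsilon$. Lemma D.2 and Cauchy–Schwarz give $\sum_QE_Q\le Cr^{\nu-d/2}=Cr^{s-d}$. So the curves of this level cost at most
$$C\frac{r^2}{\epsilon^2}\sum_Q(\epsilon+E_Q)\le C\left(\frac{r^{2-d}}\epsilon+\frac{r^{s+2-d}}{\epsilon^2}\right).$$

The first term is at most $C\epsilon^{-1-\kappa}$ because $r_1\le r\le1$. The second term is monotone in $r$, so it suffices to check the endpoints. At $r_0$ it is of order $\epsilon^{-1-d/(s+2)}$. At $r_1$ it is at most a constant times the first term, since $r_1^s\le C\epsilon$. Summing over the $O(\ln T)$ levels completes the proof. ∎

### C.3 Proof of the Upper Bound in Theorem 4.3

**Measuring a Probe.** For a point probe, observe the value. For a curve, take a constant-speed parametrization $\gamma:[0,1]\to\mathcal X$. Query $\gamma(U)$ with $U$ uniform, and record the inner product of the observed gradient with $\gamma'(U)$. Since $\nabla f$ is bounded, in both cases one query gives an unbiased sub-Gaussian estimate of $e(f)$ with variance proxy $C\ell_e^2$.

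**The Algorithm.** Let $A_1$ be the grid of spacing $1/T$ in $\mathcal X$, and let $[x]$ be a nearest grid point to $x$. Put $\epsilon_i=2^{-i}$, and choose $J$ with $\epsilon_J\asymp T^{-1/(2+\kappa)}$. In phase $i=1,\dots,J$:

1. Set $\pi_i(x)=\epsilon_j$, where $j\le i$ is the largest index with $[x]\in A_j$.
2. Choose an $\epsilon_i$-network for $A_i$ whose cost under $\pi_i$ is within a factor two of the infimum.
3. Measure each probe $\lceil C_2(\ln T)^2(1+\ell_e^2/\epsilon_i^2)\rceil$ times. Combine the averages with the coefficients in (2) to obtain $\hat f_i(x)$ for $x\in A_i$.
4. Set $A_{i+1}=\{x\in A_i:\hat f_i(x)\ge\max_{A_i}\hat f_i-3\epsilon_i\}$.

After phase $J$, play any surviving point. Stop whenever $T$ queries have been made.

A network always exists in step 2, since one may use a point probe at every element of $A_i$. The choice depends only on $A_1,\dots,A_i$, which take finitely many values, so it is measurable. Stopping early only lowers the regret, so we analyze all phases as if they were completed.

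**Accuracy.** Conditionally on earlier phases, $\hat f_i(x)$ has bias at most $\epsilon_i/2$ and variance proxy at most $C\epsilon_i^2/(C_2\ln T)$. For large $C_2$, a union bound shows that with probability at least $1-1/T$,
$$|\hat f_i(x)-f(x)|\le\epsilon_i\qquad\text{for all }i\le J\text{ and }x\in A_i.$$
The complementary event contributes $O(1)$ to the expected regret.

On the accuracy event, a best grid point is never removed, and $\Delta\le5\epsilon_i+C/T$ on $A_{i+1}$. Since $\Delta$ is bounded, it follows that $\Delta\le C_0\epsilon_i$ on $A_i$ for all $i$, with a fixed $C_0$. Conversely, a point removed in phase $j$ has $\Delta>\epsilon_j$. Finally, $|\Delta(x)-\Delta([x])|\le C/T$. These three facts give
$$\pi_i(x)\asymp\Delta(x)+\epsilon_i\qquad\text{for all }x\in\mathcal X.$$

**Regret.** By this comparison and Lemma 5.3, the chosen network has cost at most $C\epsilon_i^{-1-\kappa}\ln T$ under the price $\Delta+\epsilon_i$. The regret of phase $i$ is at most $C(\ln T)^2$ times this cost. Summing over phases and adding the remaining rounds gives
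$$\mathbb ER_T\le C\big(\epsilon_J^{-1-\kappa}(\ln T)^3+T\epsilon_J+1\big)\le CT^{(1+\kappa)/(2+\kappa)}(\ln T)^3.$$
Substituting the two terms in the definition of $\kappa$ shows that $(1+\kappa)/(2+\kappa)=\beta$. ∎

## D Helper Mathematical Lemmas

**Lemma D.1 (The SE Space).**

1. *The derivatives of $f\in\mathcal H$ of order at most two are bounded on $\mathcal X$ by $C\|f\|_{\mathcal H}$.*
2. *For all large $N$, every $f\in\mathcal F$ is within $N^{-N/3}$ in $C^1(\mathcal X)$ of a polynomial of degree at most $N$.*
3. *Fix $K$ and let $N\ge2$. If $P$ has degree at most $KN$ and coefficients bounded by $N^{KN}$, then $\|Pe^{-\|\cdot\|^2/\theta}\|_{\mathcal H}\le N^{C_KN}$.*

*Proof.* The functions $\sqrt{(2/\theta)^{|\alpha|}/\alpha!}\,x^\alpha e^{-\|x\|^2/\theta}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). For $P=\sum_\alpha p_\alpha x^\alpha$, the squared norm in item 3 is $\sum_\alpha p_\alpha^2\,\alpha!\,(\theta/2)^{|\alpha|}$, which proves that item.

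By Cauchy–Schwarz, each $f\in\mathcal H$ extends to an entire function with $|f(\zeta)|\le\|f\|_{\mathcal H}e^{2\|\zeta\|^2/\theta}$. Cauchy's estimates give item 1. On the polydisc of radius $\sqrt N$, they bound the Taylor coefficient of index $\alpha$ by $Be^{2dN/\theta}N^{-|\alpha|/2}$. The terms with $|\alpha|>N$ therefore have total $C^1$ norm at most $e^{CN}N^{-N/2}$, which gives item 2. ∎

**Lemma D.2 (The Matérn Space).** *Let $\nu>1$. Up to equivalence of norms, $\mathcal H$ is the restriction of $H^s(\mathbb R^d)$ to $\mathcal X$. For every $f\in\mathcal F$:*

1. *$f\in C^1(\mathcal X)$, $\|f\|_{C^1}\le C$, and $E_N(f)\le CN^{-\nu}$.*
2. *Let $E_Q(f)$ be the best uniform error on $\bar Q$ in approximating $f$ by polynomials of total degree less than $s$. Then $\sum_QE_Q(f)^2\le Cr^{2\nu}$, where the sum is over the dyadic cubes of side $r$ in $\mathcal X$.*

*Proof.* The identification of $\mathcal H$ is classical (Wendland, 2004, Chapter 10). The space $H^s$ embeds in the Hölder–Zygmund space of order $\nu$, so item 1 follows from Jackson's theorem (Timan, 1963).

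The Bramble–Hilbert lemma, including its fractional version (Dupont & Scott, 1980), combines with the Sobolev embedding and scaling to give $E_Q(f)\le Cr^{s-d/2}|f|_{H^s(Q)}$. The squared seminorms over disjoint cubes sum to at most $|f|_{H^s(\mathcal X)}^2$. This proves item 2. ∎

**Lemma D.3 (Short Curves in Semialgebraic Sets; Yomdin & Comte, 2004, Chapter 4).** *For every $d$ and $p$ there is a constant $C$ with the following property. Let $Q\subset\mathbb R^d$ be a closed cube of side $r$, and let $P$ be a real polynomial of degree at most $p$. Then $\{x\in Q:P(x)\ge0\}$ has at most $C$ connected components. Any two points of one component are joined within it by a rectifiable curve of length at most $Cr$.*
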